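# How Many Blocks Must Be Hidden? Tight Bounds for Private Aggregation via Block Sparse Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

PREAMBLE (Asi, Feldman, Keller, Rothblum and Talwar, 2025) reduces the communication needed to sum $n$ vectors in $\mathbb R^D$ with two servers and differential privacy. Each client secret-shares a vector that has $\Delta$ blocks of length $B$. Only $k$ blocks are non-zero, and their positions are hidden. Every hidden block has a cryptographic cost. We ask how few blocks suffice, and whether some other way of compressing secret shares could do better.

For servers that do not interact, we show that the optimal squared error of block-sparse aggregation is, up to logarithmic factors, the smaller of $n^2$ and
$$\frac{D}{\varepsilon^2}+\frac{D^2}{\varepsilon^2\Delta B}+\frac{nD}{kB}+\frac{D^2}{k^2B}.$$
The lower bound allows arbitrary encoders, noise and decoders, so PREAMBLE's restriction on the block size is inherent. We then consider arbitrary $C$-bit keys that the servers expand using a random oracle, with $\lambda$ bits of security. For $C$ up to about $\lambda^2$, we prove an error lower bound of roughly $\min\{n^2,\lambda D^2/C^2\}$. In this range, block-sparse vectors with $B\approx\lambda$ are optimal among all such schemes, in both communication and oracle queries.

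## 1 Introduction

Summing high-dimensional vectors is the basic step of private federated learning. In Prio [CB17], each client splits its vector into two additive shares. Each server adds up its shares, adds noise, and publishes the result. For $n$ vectors in the unit ball of $\mathbb R^D$, this gives $(\varepsilon,\delta)$-differential privacy with squared error $\tilde O(D/\varepsilon^2)$. A trusted curator can do no better, so we call this *central accuracy*. The cost is $D$ field elements per client.

PREAMBLE [AFK+25] lowers this cost. A client keeps $k$ random blocks of $B$ coordinates and shares the resulting vector using distributed point functions (DPFs) [GI14, BGI16]. Neither server learns which blocks were kept, and this amplifies privacy. The client pays for $kB$ field elements, plus about $\lambda\log D$ bits to hide each block, where $\lambda$ is the security parameter.

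One would therefore like to use a single large block. However, the analysis in [AFK+25] reaches central accuracy only when, up to logarithmic factors,
$$kB\ge n\varepsilon^2\qquad\text{and}\qquad k^2B\ge D\varepsilon^2 .$$
The first condition is forced by communication alone. The second comes from an amplification theorem for particular sampling schemes with Gaussian noise. It appears in their experiments as a sharp rise in error when the blocks are few and large. To our knowledge, no previous bound prevented a better encoder, correlated noise or a non-linear decoder from removing it. It was also unknown whether a structure other than block sparsity could give shorter keys.

We study *one-pass* protocols, in which each server processes its shares and then speaks once, as in Prio. Our contributions are as follows.

- We determine the optimal error of block-sparse aggregation as a function of $k$, $B$ and $\Delta$, up to logarithmic factors (Theorems 3.1 and 3.2). In particular, central accuracy requires $k^2B=\tilde\Omega(D\varepsilon^2)$.
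- For arbitrary keys of length $o(D)$ that are expanded using a random oracle, we show that central accuracy requires $\Omega(D)$ oracle bits per client (Theorem 4.2). Thus the linear server work of PREAMBLE is necessary.
- In the same model, the optimal key length for central accuracy is $\tilde\Theta(\min\{D,\;n\varepsilon^2+\varepsilon\sqrt{\lambda D}\})$, provided $\lambda\ll D\varepsilon^2\le\lambda^3$. We do not know whether the term $\varepsilon\sqrt{\lambda D}$ is necessary for larger $D$.

### Overview of Techniques

Let $m$ be the number of bits in the non-zero blocks, and $h$ the number of bits needed to name them. We give $N$ clients noisy copies of a hidden vector $\theta$. An accurate protocol must learn $\Omega(D)$ bits about $\theta$. We show that, for $1\le h\le m$, it learns only $O(N\sqrt{hm})$.

First we reveal every sparsity pattern. A server now learns $O(h)$ bits about each client. In return, the shares outside the pattern become common to both servers, so only $m$ bits of each share remain private.

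A per-client leakage of $h$ bits is not enough by itself. The clients' influences on the output may all point in the same direction, and the information can then grow like $N^2h$. Our main step is to *erase* one server's private shares for a random $p$ fraction of the clients. This loses at most $pNm$ bits.

What remains depends on the erased clients only through the other server's shares, and these are individually private. Their total influence is therefore small. They are also a random sample, so their influence, scaled by $1/p$, approximates that of all the clients with variance $O(Nh/p)$. The total information is thus $O(pNm+Nh/p)$, and we optimize $p$.

A general key has no sparsity pattern, so we construct a substitute. We show that all oracle queries common to the two servers can be found from $O(C/\lambda)$ of them. The positions of these few queries in the servers' query lists play the role of the pattern.

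### Organization

Section 1.1 discusses related work, and Section 2 gives the model and the results we cite. Section 3 treats block-sparse protocols. Section 4 states the bounds for general keys and explains the main ideas. Section 5 lists open questions. The upper bounds and the random oracle lemma are proved in the appendices.

### 1.1 Additional Related Work

Two of the four terms in our bound are standard. The term $D/\varepsilon^2$ is the fingerprinting bound [BUV14, DSS+15], and $nD/(kB)$ follows from lower bounds for distributed estimation [ZDJW13, GMN14]. We include short proofs in our notation.

Chen et al. [CSOK23] use hidden sampling to reach central accuracy with $\tilde O(n\varepsilon^2)$ bits, given a trusted server or a shuffler. Their analysis contains the case $B=1$ of our last term as an upper bound. Chen et al. [CCKS22] show that if only a modular sum is observed, then this sum must have $\Omega(D)$ bits. This gives $\Delta B=\tilde\Omega(D)$ for servers that simply add their shares, but it does not constrain $k$.

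The closest lower bound is that of Asi et al. [AFN+24]. They show that unbiased shuffle protocols need $\tilde\Omega(\min\{n\varepsilon^2,D\})$ messages per client. Their attack tries every possible set of messages of one client, and charging $h$ bits for a pattern is the same idea. In the shuffle model this exposes the client's report. Here the report stays masked by noise and by other clients, which is why the erasure step is needed. Cheu and Yan [CY23] prove lower bounds for multi-server protocols on learning problems.

The sampling step is Maurey's empirical method [Pis81]. The inequalities between Fisher information and mutual information are used in a similar way in [ALPC19, BÖ21]. Finding common oracle queries by asking all the likely ones goes back to [IR89, BM09], and our count of the remaining ones is a compression argument in the spirit of [GT00].

**Very recent works.** Dong and Özgür [DÖ26] optimize the sampling scheme when the noise is Gaussian. Gilboa and Weber [GW26] obtain lower bounds for function secret sharing from dynamic data structures. Their bounds concern the sharing of a given function class, whereas our protocols need only produce an approximate sum.

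## 2 Preliminaries

Client $i\in[n]$ holds a vector $v_i$ in the unit ball of $\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. The error of an estimate $\hat s$ is
$$\mathrm{Err}=\sup_{v_1,\dots,v_n}\mathbb E\Big|\hat s-\sum_iv_i\Big|^2 .$$

Throughout, $D\ge2$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/D$, and $\eta>0$ is a sufficiently small absolute constant. We use $\log$ for base 2. Information is measured in nats unless stated otherwise, so an $m$-bit string has entropy at most $m$. Tildes hide factors polylogarithmic in $nD/\delta$, and $\ll$ means smaller by a sufficiently large such factor.

**Definition 2.1 (Differential privacy [DMNS06]).** Distributions $\mu,\mu'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\mu(S)\le e^\varepsilon\mu'(S)+\delta$ for every event $S$, and likewise with their roles exchanged. A randomized function of $v=(v_1,\dots,v_n)$ is $(\varepsilon,\delta)$-DP if replacing one $v_i$ gives an $(\varepsilon,\delta)$-indistinguishable distribution.

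**Definition 2.2 (One-pass protocol).** Each client $i$ uses its own randomness to turn $v_i$ into shares $(a_i,b_i)$. Server 0 receives $a=(a_1,\dots,a_n)$, and server 1 receives $b=(b_1,\dots,b_n)$. Server 1 sends a message $Y$, which is any randomized function of $b$. The estimate is any randomized function of $(a,Y)$. The protocol is *private* if each of the two views $(a,Y)$ and $b$ is $(\varepsilon,\delta)$-DP.

Shares and messages range over finite sets. Public coins are allowed and belong to both views. All information quantities and conditional expectations are implicitly conditioned on them. The definition includes protocols in which both servers publish a message. It does not require privacy against colluding clients, which only strengthens our lower bounds.

**Definition 2.3 (Block-sparse protocol).** Let $\mathbb G$ be an abelian group of size $q\ge2$. In a $(k,B,\Delta,q)$-*protocol*, client $i$ computes, by any randomized rule, a vector $w_i\in(\mathbb G^B)^\Delta$ with at most $k$ non-zero blocks, where $1\le k\le\Delta$. The share $a_i$ is uniform, and $b_i=w_i-a_i$.

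This models an ideal block-sparse DPF. If $Y=\sum_ib_i+Z$ for independent noise $Z$, then privacy says exactly that $\sum_iw_i+Z$ is DP. The noise may have any distribution, and the clients may add noise of their own.

We use the following known results.

**Theorem 2.4 (Gaussian inequalities [Tal96, Gro75]).** Let $g$ be a standard Gaussian vector. For any random variable $V$, we have $\|\mathbb E[g\mid V]\|^2\le2I(g;V)$. For any smooth bounded positive function $f=f(g)$,
$$\mathbb E[f\ln f]-\mathbb Ef\cdot\ln\mathbb Ef\le\tfrac12\,\mathbb E\big[|\nabla f|^2/f\big].$$

**Theorem 2.5 (Kashin representation [LV10]).** There are a matrix $K\in\mathbb R^{D\times2D}$ of operator norm at most 1 and a number $\tau=O(1/\sqrt D)$ such that every vector in the unit ball equals $Ku$ for some $u\in[-\tau,\tau]^{2D}$.

*Partitioned subsampling* splits $\Delta$ blocks into $k$ equal groups, keeps one uniformly random block from each group, and sets the others to zero.

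**Theorem 2.6 ([AFK+25, Theorem 3.2], rescaled).** Let $k$ divide $\Delta$, and let $w$ be a partitioned subsample of a fixed $x\in\{\pm1\}^{\Delta B}$. If
$$\sigma\ge\eta^{-1}\sqrt B\Big(1+\frac{k}{\varepsilon\sqrt\Delta}\Big)\log\frac\Delta\delta ,$$
then $w+\mathcal N(0,\sigma^2\mathbb I)$ and $\mathcal N(0,\sigma^2\mathbb I)$ are $(\varepsilon,\delta)$-indistinguishable.

## 3 Tight bounds for aggregation via $k$-block-sparse vectors

**Theorem 3.1 (Lower bound).** Let $m=kB\log q$ and $h=\log\binom\Delta k$, and suppose $m+h\le\eta D$. Every private $(k,B,\Delta,q)$-protocol satisfies
$$\mathrm{Err}=\Omega\left(\min\left\{n^2,\ \frac D{\varepsilon^2}+\frac{D^2}{\varepsilon^2\Delta B\log q}+\frac{nD}{m+h}+\frac{D^2}{(m+h)(h+\varepsilon^2)}\right\}\right).$$

A small variant of PREAMBLE matches this bound. The proof is in Appendix A.

**Theorem 3.2 (Upper bound).** If $kB\le D$ and $q>4n$, then there is a private $(k,B,\Delta,q)$-protocol with
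$$\mathrm{Err}=O\left(\min\left\{n^2,\ \frac{nD}{kB}+\Big(\frac D{\varepsilon^2}+\frac{D^2}{\varepsilon^2\Delta B}+\frac{D^2}{k^2B}\Big)\log^2\frac D\delta\right\}\right).$$

Since $h\le k\log\Delta$, the two bounds agree up to logarithmic factors when $q$ and $\Delta$ are polynomial in $nD$. Suppose that central accuracy is non-trivial, meaning $D/\varepsilon^2\ll n^2$. With a sublinear payload, it is then attainable exactly when, up to logarithmic factors,
$$\Delta B\ge D,\qquad kB\ge n\varepsilon^2,\qquad k^2B\ge D\varepsilon^2 .$$
At the smallest payload $kB\approx n\varepsilon^2$, each client must hide about $D/n$ blocks.

For example, take $\varepsilon=1$, $D=n^{3/2}$ and $kB=n$. Then $\sqrt n$ blocks give central accuracy. With a single block, no protocol improves on the estimate $\hat s=0$ by more than logarithmic factors.

### 3.1 The hard distribution

Fix $N\le n$ and $\rho\in(0,1]$. Let $\theta,g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $G=\sum_ig_i$. Set
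$$v_i=\operatorname{sign}(\rho\theta+g_i)/\sqrt D\quad(i\le N),\qquad v_i=0\quad(i>N).$$
The inputs are independent given $\theta$, and each non-zero input is marginally uniform on a cube. An *observation* is a finite-valued randomized function of $v$.

The next lemma is a standard way to pass from privacy to mutual information; compare [CY16].

**Lemma 3.3.** If an observation $V$ is $(\varepsilon,\delta)$-DP, then $I(v_i;V\mid\theta)\le6\varepsilon^2$ for every $i$, and $I(v;V\mid\theta)\le6N\varepsilon^2$.

*Proof.* By conditional independence and the chain rule, it suffices to show that $I(v_i;V\mid v_{-i},\theta)\le6\varepsilon^2$. Fix $v_{-i}$. Let $\mu_x$ be the law of $V$ when $v_i=x$, and let $\nu$ be the uniform mixture of these $2^D$ laws. The mutual information is at most $\max_x\mathrm{KL}(\mu_x\|\nu)$.

The ratio $L=\mu_x/\nu$ is at most $2^D$. Let $L'$ be $L$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Since $\mu_x$ and $\nu$ are $(\varepsilon,\delta)$-indistinguishable, both $(L-L')_+$ and $(L'-L)_+$ have $\nu$-mean at most $\delta$.

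The function $\phi(t)=t\ln t-t+1$ satisfies $\phi(t)\le(t-1)^2$ and $\phi'(t)=\ln t$. Hence
$$\phi(L)\le(L'-1)^2+D(L-L')_++2(L'-L)_+ .$$
Therefore $\mathrm{KL}(\mu_x\|\nu)=\mathbb E_\nu\phi(L)\le(e^\varepsilon-1)^2+(D+2)\delta\le6\varepsilon^2$. ∎

**Lemma 3.4.** Let $V$ be an observation, and let $s_i=\mathbb E[g_i\mid V,\theta]$.

- **(a)** $\|s_i\|^2\le2I(v_i;V\mid\theta)$, and $\sum_i\|s_i\|^2\le2I(v;V\mid\theta)$.
- **(b)** $I(\theta;V)\le\frac{\rho^2}2\|\mathbb E[G\mid V,\theta]\|^2$.
- **(c)** Suppose that $N\rho^2\ge1$, that $\hat s$ is a randomized function of $V$, and that $I(\theta;V)\le D/40$. Then $\mathrm{Err}\ge N^2\rho^2/20$.

*Proof.* (a) Given $\theta$, the variable $V$ depends on $g_i$ only through $v_i$, so Theorem 2.4 gives the first bound. The second follows because the $v_i$ are independent given $\theta$.

(b) Let $f_u(\theta)=\Pr[V=u\mid\theta]$. Differentiating the Gaussian density gives
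$$\nabla f_u=\rho f_u\,\mathbb E[G\mid V=u,\theta].$$
Apply the second inequality of Theorem 2.4 to each non-zero $f_u$, and sum over $u$. The left sides add up to $I(\theta;V)$.

(c) Let $\bar v=\frac1N\sum_iv_i$. A one-dimensional calculation gives
$$\mathbb E\langle\bar v,\theta\rangle=\rho\sqrt{\frac{2D}{\pi(1+\rho^2)}}\ge\rho\sqrt{D/\pi}.$$
For a standard normal $z$ we have $|\mathbb E\operatorname{sign}(t+z)|\le|t|$. Hence $\|\bar v\|^2\le1/N+\rho^2\le2\rho^2$.

Let $\hat\theta=\mathbb E[\theta\mid V]$. By Theorem 2.4, $\|\hat\theta\|^2\le D/20$. Since $\theta-\hat\theta$ is orthogonal to $\hat s$,
$$\mathbb E\langle\bar v,\theta\rangle=\mathbb E\langle\bar v,\hat\theta\rangle+\mathbb E\langle\bar v-\hat s/N,\theta-\hat\theta\rangle\le\rho\sqrt{D/10}+\sqrt{D\cdot\mathrm{Err}}/N .$$
The claim follows from $(\pi^{-1/2}-10^{-1/2})^2>1/20$. ∎

### 3.2 Erasing a random set of shares

For the analysis, we let each client $i\le N$ generate a further finite-valued variable $c_i$ together with its shares. One should think of $c_i$ as the part of the shares that is common to both servers.

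**Theorem 3.5.** Let $\rho=1$, $c=(c_1,\dots,c_N)$ and $W=(a,c,Y)$. Suppose that, for some $\ell>0$ and $m\ge0$, and for all $i\le N$,

- **(A)** $I(v;W\mid\theta)\le N\ell$;
- **(B)** $I(v_i;b_i,c_i\mid\theta)\le\ell$;
- **(C)** $I(a_i;b_i,v_i\mid c_i)\le m$.

Then $I(\theta;W)\le5N\sqrt{\ell(m+\ell)}$.

*Proof.* For a fixed set $S\subseteq[N]$, let $U_S$ be $W$ with the shares $a_S=(a_i)_{i\in S}$ removed.

*Erasure loses little information.* Given $(U_S,\theta,b,v)$, the erased shares are independent, and the law of $a_i$ depends only on $(b_i,c_i,v_i)$. Here we use that $Y$ is computed from $b$ alone. Since $U_S$ contains $c$, condition (C) gives
$$I(\theta;W)-I(\theta;U_S)=I(\theta;a_S\mid U_S)\le\sum_{i\in S}\big(H(a_i\mid c_i)-H(a_i\mid b_i,c_i,v_i)\big)\le m|S| .\tag{1}$$

*The erased clients have little influence.* Let $G_S=\sum_{i\in S}g_i$. Given $\theta$, the clients are independent, and $Y$ again depends only on $b$. So for $i\in S$,
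$$\mathbb E[g_i\mid U_S,b,\theta]=\mathbb E[g_i\mid b_i,c_i,\theta].$$
Given $\theta$, these vectors are independent and have mean zero. Jensen's inequality, Lemma 3.4(a) and (B) give
$$\|\mathbb E[G_S\mid U_S,\theta]\|^2\le\sum_{i\in S}\|\mathbb E[g_i\mid b_i,c_i,\theta]\|^2\le2\ell|S| .\tag{2}$$

*A random set represents all the clients.* Let $s_i=\mathbb E[g_i\mid W,\theta]$. These vectors do not depend on $S$. Since $U_S$ is a function of $W$, for any $p\in(0,1]$ we have
$$\|\mathbb E[G-G_S/p\mid U_S,\theta]\|^2\le\Big\|\sum_{i\le N}\big(1-\mathbf 1_{i\in S}/p\big)s_i\Big\|^2 .$$
Now put each $i$ in $S$ independently with probability $p$. The coefficients on the right are independent, with mean zero and variance at most $1/p$. By Lemma 3.4(a) and (A),
$$\mathbb E_S\|\mathbb E[G-G_S/p\mid U_S,\theta]\|^2\le\frac1p\sum_i\|s_i\|^2\le\frac{2N\ell}p .\tag{3}$$

Write $G=(G-G_S/p)+G_S/p$. Lemma 3.4(b), together with (2) and (3), gives $\mathbb E_SI(\theta;U_S)\le4N\ell/p$. Averaging (1) over $S$, we obtain
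$$I(\theta;W)\le pNm+4N\ell/p .$$
Take $p=\sqrt{\ell/(m+\ell)}$. ∎

**Corollary 3.6.** Let $D\ge1/\eta$. A private one-pass protocol has $\mathrm{Err}=\Omega(\min\{n^2,R\})$ in each of the following cases.

- **(i)** $R=D/\varepsilon^2$.
- **(ii)** $R=nD/M$, if $I(v_i;a_i,b_i\mid\theta)\le M\le D/40$ for $N=n$ and all $i,\rho$.
- **(iii)** $R=D^2/(\ell(m+\ell))$, if (A)–(C) hold for every $N\le n$ and $\ell(m+\ell)\le(D/200)^2$.
- **(iv)** $R=D^2/(\varepsilon^2m)$, if $m\ge1$ and each $a_i$ takes at most $2^m$ values.

*Proof.* In the first three cases we choose the parameters so that Lemma 3.4(c) applies.

(i) Take $\rho=1$ and $V=(a,Y)$. By Lemmas 3.3 and 3.4 and Cauchy–Schwarz, $I(\theta;V)\le\frac N2\sum_i\|s_i\|^2\le6N^2\varepsilon^2$. Choose $N=\min\{n,\lfloor\sqrt{D/240}/\varepsilon\rfloor\}$.

(ii) Take $N=n$ and $V=(a,b)$. Given $\theta$, the $s_i$ are independent with mean zero, so $I(\theta;V)\le\rho^2nM$. Choose $\rho^2=\min\{1,D/(40nM)\}$, which is at least $1/n$.

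(iii) Apply Theorem 3.5 with $N=\min\{n,\lfloor D/(200\sqrt{\ell(m+\ell)})\rfloor\}$.

(iv) If $m>D$, use (i). Otherwise use (iii) with empty $c_i$ and $\ell=6\varepsilon^2$. Conditions (A) and (B) follow from Lemma 3.3, and (C) follows from $H(a_i)\le m$. ∎

*Proof of Theorem 3.1.* Since $m\ge1$, we have $D\ge1/\eta$. It suffices to obtain each of the four terms separately.

The first term is case (i) of Corollary 3.6. The second is case (iv), since $a_i$ takes $q^{\Delta B}$ values. The third is case (ii), since the shares depend on $v_i$ only through $w_i$, which takes at most $2^{m+h}$ values.

For the fourth, let $P_i$ be a set of $k$ blocks that contains the support of $w_i$. Let $c_i$ consist of $P_i$ and the entries of $a_i$ outside $P_i$. Then $H(a_i\mid c_i)\le m$, which gives (C).

Outside $P_i$ we have $a_i=-b_i$. So $c_i$ is determined by $P_i$ together with either one of the shares. Since $H(P_i)\le h$, Lemma 3.3 gives (A) and (B) with $\ell=h+6\varepsilon^2$. Finally, $m+\ell\le7(m+h)\le7\eta D$, so case (iii) applies. ∎

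## 4 Lower Bounds for Arbitrary Keys: Main Ideas

We now drop the sparsity assumption. We keep the architecture of function secret sharing: a server expands each client's key separately and then aggregates. The pseudorandom generator is modelled by a random oracle. Each client has its own oracle, as when all calls include a client identifier.

**Definition 4.1 (Keyed protocol).** In a $(C,Q,\lambda)$-*keyed protocol*, client $i$ has an independent uniformly random function $\mathcal O_i$ from a finite domain to $\{\pm1\}$.

1. The client computes two $C$-bit keys from $v_i$, its coins and $\mathcal O_i$, in any way.
2. Each server runs a deterministic algorithm on its key, making at most $Q$ queries to $\mathcal O_i$. Its share consists of the key and the answers.
3. The servers continue as in Definition 2.2, without further queries.

We require that each view remain $(\varepsilon,\delta)$-DP when it is extended by the answers to any $2^\lambda$ adaptively chosen oracle queries. Computation is unbounded.

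**Theorem 4.2 (Lower bound for keys).** Let $1\le C\le\min\{Q,\eta D\}$. Every $(C,Q,\lambda)$-keyed protocol satisfies
$$\mathrm{Err}=\Omega\left(\min\left\{n^2,\ \frac D{\varepsilon^2}+\frac{D^2}{\varepsilon^2Q}+\frac{nD}C\right\}\right).$$
If also $\lambda\le C\le\eta\lambda^2/\log(2nQ)$, then
$$\mathrm{Err}=\Omega\left(\min\left\{n^2,\ \frac{\lambda D^2}{C^2\log(2Q)}\right\}\right).$$

Block-sparse vectors with $B=\lambda$ match all four terms, as we show in Appendix A.

**Theorem 4.3 (Upper bound for keys).** Suppose $\lambda\ge\log(nD/\delta)$ and $\eta^{-1}\lambda\log(nD)\le C\le\min\{Q,D\}$. Then there is a $(C,Q,\lambda)$-keyed protocol with
$$\mathrm{Err}=\tilde O\left(\min\left\{n^2,\ \frac D{\varepsilon^2}+\frac{D^2}{\varepsilon^2Q}+\frac{nD}C+\frac{\lambda D^2}{C^2}\right\}\right).$$

Suppose that $Q$ may be any polynomial in $nD$, that $D/\varepsilon^2\ll n^2$, and that $1\ll\lambda\ll D\varepsilon^2\le\lambda^3$. Any key of length $C\ll\varepsilon\sqrt{\lambda D}$ then falls in the range of the second bound, after padding to $\lambda$ bits if necessary. So the key length needed for central accuracy is
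$$\tilde\Theta\big(\min\{D,\ n\varepsilon^2+\varepsilon\sqrt{\lambda D}\}\big),$$
where the first option is Prio itself.

The next lemma supplies the substitute for a sparsity pattern.

**Lemma 4.4.** Suppose $\lambda\le C\le\eta\lambda^2/\log(2nQ)$, and let $v_i$ be uniform on $\{\pm1/\sqrt D\}^D$. There are functions $c_i$ and $\pi_i^*$ of the client's two keys and its oracle with the following properties.

1. The variable $\pi_i^*$ takes at most $2^h$ values, where $h=O((C/\lambda)\log(2Q))$.
2. Given its share alone, either server can make at most $2^{\lambda/2}$ queries so that its share, the answers and $\pi_i^*$ determine $c_i$.
3. $I(a_i;b_i,v_i\mid c_i)\le2C+h+1$.

The proof is in Appendix B. An observer asks every oracle query that server 0 is likely to make. If it still misses a query common to both servers, it receives the earliest such query as a hint, and continues. The variable $c_i$ is the observer's record.

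Each hint was unlikely beforehand, and yet both keys lead to it. We show that every such coincidence uses $\Omega(\lambda)$ bits of the keys, so there are $O(C/\lambda)$ hints. The variable $\pi_i^*$ lists their positions in the two query sequences.

In item 2, the queries must be made without knowing $\pi_i^*$, since the privacy guarantee does not cover an adversary that receives advice. The server therefore tries every value of $\pi_i^*$. This is the only reason for the restriction to keys shorter than about $\lambda^2$.

*Proof of Theorem 4.2.* Each $a_i$ takes at most $2^{C+Q}\le2^{2Q}$ values. The two shares are determined by the keys and the oracle, and the oracle is independent of $(v_i,\theta)$. Hence $I(v_i;a_i,b_i\mid\theta)\le2C$. Cases (i), (iv) and (ii) of Corollary 3.6 give the first bound.

For the second, the hypothesis implies $\log(2nQ)\le\eta\lambda$. Each server can therefore make the queries of Lemma 4.4 for all clients within its budget of $2^\lambda$, and its extended view is DP. This view and the $\pi_i^*$ determine the $c_i$. Lemma 3.3 now gives (A) and (B) with
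$$\ell=h+6\varepsilon^2=O((C/\lambda)\log(2Q))=O(C).$$
Item 3 gives (C) with $m=O(C)$. Apply case (iii). ∎

## 5 Conclusions

We have determined the error of one-pass aggregation via block-sparse vectors up to logarithmic factors. Central accuracy needs both a large enough payload and enough hidden positions, and their product must be about $D\varepsilon^2$. For keys of up to about $\lambda^2$ bits, no scheme that expands keys with a random oracle does better. The bounds are asymptotic, and we have not optimized the constants.

Two questions remain. The first is whether the bound $\lambda D^2/C^2$ holds for longer keys, where a server cannot try every list of hint positions. The second concerns interaction. Servers that run general secure computation can emulate the trusted server of [CSOK23], so some restriction on them is necessary. We do not know whether a few adaptive rounds of block-sparse aggregation already help.

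## Appendix A. Proofs of Theorems 3.2 and 4.3

The protocol is PREAMBLE with two additions. We round to signs, and we use a public split of the coordinates to handle the case $\Delta B<D$.

*Proof of Theorem 3.2.* The estimate $\hat s=0$ has error $n^2$, so we only need the other bound.

Replace $\Delta$ by the largest multiple of $k$ that is at most $\min\{\Delta,D/B\}$. This changes the claimed bound by a constant factor. Let $D'\in[2D,3D]$ be a multiple of $\Delta B$. Pad $K$ with zero columns to width $D'$, and divide $[D']$ into segments of length $\Delta B$. Let $\sigma$ be the least value allowed by Theorem 2.6 for the parameters $(\varepsilon/2,\delta/4)$, and let $p=kB/D'$.

1. Public coins assign each client an independent uniform segment.
2. Client $i$ writes $v_i=Ku_i$ as in Theorem 2.5, and draws $x_i\in\{\pm1\}^{D'}$ with mean $u_i/\tau$. It shares, over $\mathbb Z_q$, a partitioned subsample $w_i$ of its segment of $x_i$.
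3. Each server places every share in its client's segment and sums. It adds independent $\mathcal N(0,\sigma^2)$ noise, rounded to the nearest integer, to each coordinate.
4. The two results are added and lifted to a vector $y\in(-q/2,q/2]^{D'}$. The estimate is $\hat s=(\tau/p)Ky$.

*Privacy.* A server's shares are uniform and independent of the $w_i$. Given these shares, the other server's result is equivalent to $\sum_iw_i$ plus rounded Gaussian noise, modulo $q$. Since the sum is integral, this is a function of the sum plus unrounded noise.

Fix the public coins and the other clients' vectors. By Theorem 2.6, every value of $x_i$ gives a distribution that is $(\varepsilon/2,\delta/4)$-indistinguishable from the one with $w_i=0$. Hence any two inputs of client $i$ give $(\varepsilon,\delta)$-indistinguishable views. This holds even if the server colludes with all the other clients.

*Error.* Each coordinate is kept with probability $p$. The vectors $(\tau/p)Kw_i$ are therefore independent, with means $v_i$. Their total variance is at most $nD'\tau^2/p=O(nD/(kB))$.

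Let $z_j$ be the total noise in coordinate $j$. The noiseless sum in that coordinate has absolute value at most $n<q/4$. So the error in $y_j$ equals $z_j$ if $|z_j|\le q/4$, and otherwise it is at most $3q/4\le3|z_j|$ in absolute value. Rounding at most doubles an absolute value, so $\mathbb Ez_j^2=O(\sigma^2)$. The noise thus contributes
$$O\Big(\frac{\tau^2D'\sigma^2}{p^2}\Big)=O\Big(\Big(\frac{D^2}{k^2B}+\frac{D^2}{\varepsilon^2\Delta B}\Big)\log^2\frac D\delta\Big).\qquad∎$$

*Proof of Theorem 4.3.* We use the DPF of [BGI16] with $O(\lambda)$-bit seeds. For $q$ a power of two, it shares a vector in $(\mathbb Z_q^B)^M$ that has one non-zero block, with perfect correctness. Its keys have $O(\lambda\log(2M)+B\log q)$ bits, and a full expansion uses $O(M(\lambda+B\log q))$ bits of generator output. Each key hides the vector, by a black-box hybrid reduction to the generator.

Let $q$ be the least power of two above $4n$. Run the protocol above with $\delta/2$ in place of $\delta$, and with
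$$B=\lambda,\qquad k=\Theta\Big(\frac C{\lambda\log(nD)}\Big),\qquad\Delta=\Theta\Big(\frac{\min\{Q,D\}}{\lambda\log(nD)}\Big)\ge k .$$
Share each of the $k$ groups with its own DPF, using the oracle as the generator. For suitable constants, the keys have at most $C$ bits and their expansion takes at most $Q$ queries. Theorem 3.2 gives the stated error.

Take the seed length to be a sufficiently large multiple of $\lambda$. Then, for any fixed vectors $w_i$, an adversary with $2^\lambda$ additional queries distinguishes one server's keys from input-independent keys with advantage at most $\delta/10$. The other server's result can be computed from these keys and the noisy sum. So each extended view is within statistical distance $\delta/10$ of an $(\varepsilon,\delta/2)$-DP view, and is therefore $(\varepsilon,\delta)$-DP. ∎

## Appendix B. Proof of Lemma 4.4

Fix the public coins and drop the index $i$. Let $\kappa_0,\kappa_1$ be the keys, and let $T_0,T_1$ be the sets of points queried by the two servers. We may assume that neither server repeats a query. Put $\gamma=2^{-\lambda/8}$, and recall that $\log(2nQ)\le\eta\lambda$. Unless stated otherwise, probabilities refer to a real execution with $v$ uniform on the cube.

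**The observer.** The observer builds a record $r$. Let $T_r$ be the set of points it has queried. It repeatedly applies the first applicable rule below.

1. *Guess.* If some $u\notin T_r$ has $\Pr[u\in T_0\mid\text{record so far}]\ge\gamma$, query the first such $u$ and record the answer.
2. *Hint.* If $T_0\cap T_1\not\subseteq T_r$, let $u$ be the earliest query of server 0 that lies in $T_1\setminus T_r$. Record $u$ and its positions $(j_0,j_1)$ in the two query sequences.
3. *Stop.*

A hinted point has conditional probability 1, so it is guessed before the next hint or stop. Hence the positions $j_0$ increase, and the process ends with $T_0\cap T_1\subseteq T_r$.

Let $t$ be the number of hints, and let $\pi$ be the list of their position pairs. Given $\pi$, one key and the oracle, either server can *replay* the process. It follows rule 1 when that rule applies. Otherwise it reads the next hint from its own query sequence, or stops if $\pi$ is exhausted. We also run replays on arbitrary keys and lists, and abort them if a position is invalid or the record has probability zero.

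**The number of guesses.** Each guess lies in $T_0$ with conditional probability at least $\gamma$. So $\mathbb E|T_r|\le Q/\gamma$, and
$$\Pr\big[|T_r|>2^{\lambda/4}\big]\le Q2^{-\lambda/8}.\tag{4}$$

**The number of hints.** Give a list $\pi$ of length $t$ the weight $\omega(\pi)=\frac12(2Q^2)^{-t}$. These weights sum to at most 1. For the final record $r$, define
$$X=\ln\frac{2^{3C}}{\omega(\pi)},\qquad F=2^{|T_r|}\Pr[r].$$
Let $z_j\in\{\pm1\}$ be the answer to the $j$th guess, and let $\beta_j$ be its conditional mean given the preceding record. This answer has conditional probability $(1+\beta_jz_j)/2$. Each hint has conditional probability less than $\gamma$, because rule 1 did not apply. Therefore
$$\ln F\le t\ln\gamma+\sum_j\beta_jz_j .\tag{5}$$

We bound $F$ from below and the sum from above.

**Claim B.1.** Except with probability $2^{-C}$, we have $\ln F\ge-2X$.

*Proof.* For $s\in\{0,1\}$, let $Z_s(r)=\sum2^{-|T_s\setminus T_r|}$, where the sum is over the values of server $s$'s share that can occur together with $r$.

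A triple $(a,b,r)$ fixes the oracle on $T_0\cup T_1\cup T_r$, so its probability is at most $2^{-|T_0\cup T_1\cup T_r|}$. Since $T_0\cap T_1\subseteq T_r$, summing over $a$ and $b$ gives $F\le Z_0Z_1$.

Now fix $\kappa_s$ and $\pi$. Consider any share and record that can occur together with these values. A replay on a uniform oracle produces this pair with probability $2^{-|T_s\cup T_r|}$, and these probabilities sum to at most 1. Summing over $\kappa_s$ and $\pi$ gives
$$\sum_r\omega(\pi)2^{-|T_r|}Z_s(r)\le2^C .$$
Since $\sqrt F\le(Z_0+Z_1)/2$, it follows that
$$\mathbb E\big[\omega(\pi)F^{-1/2}\big]=\sum_r\omega(\pi)2^{-|T_r|}F^{1/2}\le2^C .$$
Markov's inequality proves the claim. ∎

**Claim B.2.** Except with probability $4\cdot2^{-C}$, we have $\sum_j\beta_jz_j\le37X$.

*Proof.* Call a guess *early* if it follows a hint, and server 0 queries the same point at a position smaller than the $j_0$ of the latest such hint. An early guess is not in $T_1$, since otherwise rule 2 would have chosen an earlier point for that hint.

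Let $J_1$ be the set of guesses that are not early, let $J_2$ be the set of guesses outside $T_1$, and let $J_3=J_1\cap J_2$. Every guess is in $J_1\cup J_2$. Thus
$$\sum_j\beta_jz_j=\sum_{J_1}\beta_jz_j+\sum_{J_2}\beta_jz_j-\sum_{J_3}\beta_jz_j .\tag{6}$$

Fix any $\kappa_0,\kappa_1$ and any list $\pi$ with increasing $j_0$, and draw a uniform oracle. We use a different replay for each of the three sets.

- For $J_1$, take the hints from server 0, and run it only as far as needed to name the current hint.
- For $J_2$, first run server 1 to completion, and take the hints from it.
- For $J_3$, first run server 1 to completion, and then proceed as for $J_1$.

In the replay for a set $J$, both $\beta_j$ and membership in $J$ are known before the $j$th guess is answered. Every guess in $J$ is a point that has not been queried before, so its answer is a fresh uniform sign. Hence, for either choice of sign,
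$$\exp\Big(\pm\tfrac16\sum_J\beta_jz_j-\tfrac1{72}\sum_J\beta_j^2\Big)$$
has mean at most 1 over the oracle.

Sum this quantity over $(\kappa_0,\kappa_1,\pi)$ with weights $2^{-2C}\omega(\pi)$, and apply Markov's inequality. Except with probability $2^{-C}$ over the oracle, the quantity is at most $2^{3C}/\omega(\pi)$ for all triples simultaneously. This includes the real triple, for which the replay gives the real record. So in the real execution,
$$\pm\sum_J\beta_jz_j\le\tfrac1{12}\sum_j\beta_j^2+6X .$$
Using the three signs in (6), we find that, except with probability $3\cdot2^{-C}$,
$$\sum_j\beta_jz_j\le\tfrac14\sum_j\beta_j^2+18X .\tag{7}$$

In the real execution, $z_j$ has conditional mean $\beta_j$ given the preceding record. By Hoeffding's lemma, $\exp(-\sum_j\beta_jz_j+\frac12\sum_j\beta_j^2)$ has mean at most 1. So except with probability $2^{-C}$,
$$\tfrac12\sum_j\beta_j^2\le\sum_j\beta_jz_j+X .$$
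Substituting this into (7) proves the claim. ∎

By (5) and the two claims, except with probability $5\cdot2^{-C}$ we have $t\ln(1/\gamma)\le39X$. Equivalently,
$$t\lambda/8\le39\big(3C+1+t\log(2Q^2)\big).$$
Since $\log(2Q^2)\le2\eta\lambda$, this gives $t\le t_0$ for some $t_0=O(C/\lambda)$.

**Items 1 and 2.** Set $(c,\pi^*)=(r,\pi)$ if $t\le t_0$ and $|T_r|\le2^{\lambda/4}$. Otherwise set both to $\bot$. By (4), the second case has probability at most $5\cdot2^{-C}+Q2^{-\lambda/8}\le1/Q$.

The variable $\pi^*$ takes at most $2^h$ values, with $h=O((C/\lambda)\log(2Q))$. By the upper bound on $C$, we have $h\le\lambda/8$. A server can run the replay for every possible list, stopping each run after $2^{\lambda/4}$ guesses. This takes at most $2^{3\lambda/8}$ queries, and $\pi^*$ then selects the correct record.

**Item 3.** We measure entropy in bits here, which only increases the quantity to be bounded. Let $T_c=T_r$ if $c\ne\bot$, and let $T_\bot=\emptyset$.

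Given $c$, the share $a$ has a prefix-free description consisting of its key and its answers outside $T_c$. Similarly, $(b,c)$ is described by $\kappa_1$, $\pi^*$ and the answers on $T_1\cup T_c$, in the order of the replay. Thus
$$H(a\mid c)\le C+\mathbb E|T_0\setminus T_c|,\qquad H(b,c\mid v)\le C+h+\mathbb E|T_1\cup T_c| .$$
The oracle is uniform given $v$, and $(a,b,c)$ fixes it on $T_0\cup T_1\cup T_c$. Therefore
$$H(a,b,c\mid v)\ge\mathbb E|T_0\cup T_1\cup T_c| .$$
Combining the three bounds gives
$$I(a;b,v\mid c)=H(a\mid c)+H(b,c\mid v)-H(a,b,c\mid v)\le2C+h+\mathbb E|(T_0\cap T_1)\setminus T_c| .$$
The last set is empty unless $c=\bot$, and it always has at most $Q$ elements. Its expected size is therefore at most 1. ∎
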